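# Bagging Without a Margin Assumption: When Does a Vote of Simple Classifiers Over-fit?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A majority vote of very simple classifiers can fit arbitrary labels, and boosting will find such a vote. We ask whether bagging can do the same when its base learner minimizes training error. We show that it can, but only up to a sample size that is determined, to within a polynomial, by the *statistical query dimension* of the base class. Beyond that size, few margins lie near zero, and the training and test errors stay close for every distribution and every number of rounds. Below it, bagging over a suitable subclass fits pure noise. For classes of VC-dimension $d$, the worst-case threshold is therefore $2^{\Theta(d)}$, whereas it is linear in $d$ for a single classifier and infinite for boosting. For the learner that selects the best of $N$ independent bits from $m$ examples, we locate the transition at $N=m^{3+o(1)}$.

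## 1 Introduction

Bagging [3] runs a base learning algorithm on many bootstrap resamples of a training set and lets the resulting classifiers vote. Our subject is whether the training error of this vote can be trusted. We say that a method *over-fits* when its training and test errors are far apart.

Schapire, Freund, Bartlett and Lee [20, Section 5.4] warned that voting is more than a form of smoothing. Their example is the class of *delta functions*, which are constant except at one point. A vote of these and the two constant functions can fit any sample of distinct points, and AdaBoost finds such a vote however large the sample is. This is consistent with their margin bounds because the margins are tiny. But boosting tries to fit every example, and bagging makes no such effort. Does the warning apply to bagging?

Consider another base learner from the same paper [20, Section 5.2]. The instance is a vector of $N$ bits, and the learner outputs the bit that agrees best with the labels. Let the bits and the label be independent fair coins, and let $N=m^a$, where $m$ is the sample size. Every base classifier then has training and test error $1/2+o(1)$. We prove that the expected training error of bagging tends to $1/2$ if $a<3$, and to *zero* if $a>3$. So bagging can over-fit a class of VC-dimension $O(\log m)$.

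Yet we also prove that bagging an error minimizer cannot over-fit the delta functions, or any other fixed class of finite VC-dimension, once $m$ is large. This holds uniformly over distributions and over the number of rounds. Counting arguments [11] cannot show it, since the votes form a class of infinite VC-dimension. Margin bounds, including the sharpest ones [14, 17], cannot show it on their own, since they say nothing when the margins are near zero.

Both results are explained by one quantity, which measures how many nearly uncorrelated classifiers the base class contains. The idea is as follows. Suppose that the vote is evenly split on many training examples. If the class has few uncorrelated members, then the predictions on these examples must fluctuate *together* from one resample to the next. For an error minimizer, we show that this covariance is dominated, up to a small error, by the matrix of influences of one example on the vote at another. Each split vote therefore responds strongly to many independent examples, and such a quantity is unlikely to be near zero. If instead the class has many uncorrelated members, their votes nearly cancel, and the influence of an example on itself decides the outcome.

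In Section 2, we state the upper bounds. In Section 3, we prove the main one, which concerns the margin distribution of bagging. In Section 4, we show how bagging can over-fit. In Section 5, we discuss the relation to earlier work.

## 2 Generalization Error of Bagging as a Function of the Base Class

Let $\mathcal H$ be a class of maps $X\to\{-1,+1\}$ of VC-dimension $1\le d<\infty$. For an example $z=(x,y)$ we write $h(z)=yh(x)$, so that $f(z)$ is the margin of an average $f$ of base classifiers. The training set $S=\langle z_1,\dots,z_m\rangle$, with $m\ge3$, is drawn i.i.d. from $\mathcal D$. We use $\mathbf P_S$ and $\mathbf E_S$ for a uniformly random training example. We assume the usual measurability conditions, and define

$$\mathrm{gap}(f)=\big|\mathbf P_{\mathcal D}[f\le0]-\mathbf P_S[f\le0]\big|.$$

A base learner is an *$\alpha$-minimizer* if, on every list $W$ of examples, it returns some $h_W\in\mathcal H$ that makes at most $\alpha$ more mistakes on $W$ than the best member of $\mathcal H$. It may be randomized and may break ties in any way. Bagging draws lists $W_1,W_2,\dots$, each consisting of $m$ independent draws from $S$, and forms

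$$f_T=\frac1T\sum_{t=1}^Th_{W_t},\qquad f_\infty=\mathbf E[h_W\mid S].$$

### 2.1 The correlation dimension

We define the *correlation dimension* $s$ of $\mathcal H$ by

$$\frac1s=\inf_{P,Q}\ \mathbf E_{h,h'\sim Q}\Big[\big(\mathbf E_{x\sim P}[h(x)h'(x)]\big)^2\Big],$$

where $P$ and $Q$ range over finitely supported distributions on $X$ and $\mathcal H$, and $h,h'$ are independent. This is a convenient form of the *statistical query dimension* $q$ of Blum et al. [2]. The latter is the largest $q$ such that, under some $P$, there are $q$ members of $\mathcal H$ whose pairwise correlations are at most $1/q$ in absolute value.

The following facts are essentially known [2, 21, 22]. Proofs are given in Appendix A.

**Proposition 1** *We have $d\le s\le2^{O(d)}$ and $q/2\le s\le(q+1)^3$. For halfspaces in $\mathbb R^n$, $s\le(n+1)^4$. For decision trees of depth at most $k$ on $n$ bits, $s=\sum_{i\le k}\binom ni$.*

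### 2.2 The upper bounds

Throughout, we set $\ell=d\ln m$ and $L=\ell^{3/2}\ln m$. Our main theorem says that bagging leaves few margins near zero.

**Theorem 2** *For every distribution $\mathcal D$, every $\alpha$-minimizer and every $\theta>0$,*

$$\mathbf E\,\mathbf P_S\big[|f_\infty|\le\theta\big]=O\left(\sqrt{s\theta}+\frac{L}{\sqrt\theta}\Big(\frac sm\Big)^{1/4}+\frac{\alpha\sqrt\ell\,\ln m}{\theta\sqrt m}\right).\tag{1}$$

It follows that the training and test error curves are close along their whole length.

**Theorem 3** *For every distribution $\mathcal D$ and every $\alpha$-minimizer,*

$$\mathbf E\Big[\sup_{1\le T\le\infty}\mathrm{gap}(f_T)\Big]=O(\epsilon),\qquad\text{where}\quad\epsilon=\Big(\frac{s^3d^6\ln^{10}m}{m}\Big)^{1/8}+\Big(\frac{\alpha^2s^2d\ln^3m}{m}\Big)^{1/6}.$$

**Proof:** We may assume $\epsilon\le1$. Let $\theta=\epsilon^2/s$, so that each term in (1) is at most $\epsilon$. Let $T_0=\lceil1/(\epsilon\theta^2)\rceil$. Note that $s^2\ell/m\le\epsilon^8$.

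By Sauer's lemma, unweighted votes of fewer than $T_0$ classifiers have at most $T_0(m+1)^{dT_0}$ error patterns on $m$ examples. Their largest gap thus has expectation $O(\sqrt{T_0\ell/m})=O(\epsilon)$.

For larger $T$, we use the two-sided margin bound of Koltchinskii and Panchenko [15, Section 2]. There is a random variable $\Delta$ with $\mathbf E\Delta=O(\sqrt{d/m}/\theta)$ such that every $f$ in the convex hull of $\mathcal H$ satisfies

$$\mathrm{gap}(f)\le\mathbf P_S[|f|\le\theta]+\Delta.$$

The same holds for mixtures such as $f_\infty$. Here $\mathbf E\Delta=O(\epsilon)$.

Given $S$, the averages $f_T(z)$ form a reversed martingale. By Doob's inequality, $\sup_{T\ge T_0}|f_T(z)-f_\infty(z)|$ exceeds $\theta$ with probability at most $1/(T_0\theta^2)\le\epsilon$. Hence

$$\mathbf E\sup_{T\ge T_0}\mathbf P_S[|f_T|\le\theta]\le\mathbf E\,\mathbf P_S[|f_\infty|\le2\theta]+\epsilon,$$

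which is $O(\epsilon)$ by Theorem 2. ∎

### 2.3 Discussion of the bounds

For an exact minimizer, the gap is at most $2^{O(d)}(\ln^{10}m/m)^{1/8}$. The delta functions and constants have $d\le3$, so the example that defeats boosting does not defeat bagging. For halfspaces, the required sample size is polynomial in the dimension.

We do not believe that the exponents in Theorem 3 are optimal. Section 4 shows, however, that a power of $s$ is unavoidable and that $\alpha$ cannot be much larger than $\sqrt m$.

## 3 The Effect of Bagging on Small Margins

In this section, we prove Theorem 2. The *score* of $h$ on a list $W$ is $W(h)=\sum_{z\in W}h(z)$. An $\alpha$-minimizer returns a classifier whose score is within $2\alpha$ of the maximum.

### 3.1 Nearly optimal classifiers are close together

We begin with a quantitative form of a theorem of Caponnetto and Rakhlin [5].

**Lemma 4** *Let $P$ be a distribution on examples. Let $\mathcal G$ be a finite class with $\ln|\mathcal G|=O(\ell)$ and $|\mathbf E_Ph-\mathbf E_Ph'|\le1$ for all $h,h'\in\mathcal G$. Let $W$ be any fixed list followed by $n$ independent draws from $P$, where $0\le n\le m$. For $\sigma\ge1$, let $R$ be the largest value of $P[h\ne h']$ over $h,h'\in\mathcal G$ whose scores are within $\sigma$ of the maximum over $\mathcal G$. Then*

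$$\mathbf ER=O\big(\sigma\sqrt{\ell/(n+1)}\,\ln m\big).$$

**Proof:** Fix $r\in(0,1]$ and let $k=\lceil32\sigma^2/r\rceil$. Draw $k$ more examples $w'_i$ from $P$, and put

$$Y_h=\sum_{i=1}^k\big(h(w_i')-\mathbf E_Ph\big),\qquad M=\max_h\big(W(h)+Y_h\big)-\max_hW(h).$$

Let $h^*$ attain the first maximum, with ties broken by a fixed order. Then $M\le Y_{h^*}$, and $h^*$ is a symmetric function of all $n+k$ random examples. Hence $\mathbf EY_{h^*}$ is a fraction $k/(n+k)$ of the expected centered sum of $h^*$ over all of them. The maximal inequality for finite classes gives

$$\mathbf EM\le\frac k{n+k}\sqrt{2(n+k)\ln|\mathcal G|}=O\big(k\sqrt{\ell/(n+1)}\big).$$

On the other hand, $\mathbf E[M\mid W]\ge0$ always. Suppose that $R\ge r$, as witnessed by $h,h'$. Then $Y=Y_h-Y_{h'}$ is a sum of $k$ independent centered terms, each bounded by 4 and of variance

$$v=4P[h\ne h']-(\mathbf E_Ph-\mathbf E_Ph')^2\ge2P[h\neq h']\ge2r.$$

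Since $kv\ge64\sigma^2$, we have $\mathbf EY^4\le3(kv)^2+16kv\le4(kv)^2$. By Hölder's inequality, $\mathbf E|Y|\ge\sqrt{kv}/2\ge4\sigma$. Therefore

$$\mathbf E[M\mid W]\ge\mathbf E\max(Y_h,Y_{h'})-\sigma=\tfrac12\mathbf E|Y|-\sigma\ge\sigma.$$

Comparing the two bounds gives $\mathbf P[R\ge r]=O(\sigma\sqrt{\ell/(n+1)}/r)$. Integrating over $r\in[1/m,1]$ proves the lemma. ∎

### 3.2 A softened base learner

We first make two reductions. Draw a pool of $m^3$ examples from $\mathcal D$, and then draw $S$ from the pool with replacement. Except with probability $1/m$, no index repeats, in which case $S$ has the correct law. So we may assume that $\mathcal D$ is supported on at most $m^3$ examples. Identifying classifiers that agree on the support, we have $\ln|\mathcal H|=O(\ell)$.

We may also assume that $m$ is large and that each term in (1) is at most 1. Then $\theta\le1$, $L\le m^{1/4}$ and $\alpha\le\sqrt m$. Set

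$$\lambda=c\,(sm\theta^2)^{-1/4},$$

where $c\le1$ is a small absolute constant to be chosen at the end. Until then, implied constants do not depend on $c$. Our assumptions give $\lambda\le\lambda L\le c$.

Let $\gamma$ be a sufficiently large constant times $\sqrt{\ell/m}$. Call $S$ *good* if $|\mathbf E_Sh-\mathbf E_{\mathcal D}h|\le\gamma$ for all $h$, and let

$$\mathcal H_0=\{h\in\mathcal H:\ \mathbf E_{\mathcal D}h\ge\max_{h'}\mathbf E_{\mathcal D}h'-6\gamma\}.$$

This class does not depend on $S$. By Hoeffding's inequality, $S$ is good with probability at least $1-1/m$. Likewise, given $S$, with probability at least $1-1/m$ we have $|W(h)/m-\mathbf E_Sh|\le\gamma$ for all $h$. For good $S$, this event implies $h_W\in\mathcal H_0$. Also, for good $S$, the means $\mathbf E_Sh$ on $\mathcal H_0$ differ by at most $8\gamma\le1$. Thus Lemma 4 applies to $\mathcal H_0$ and the uniform distribution on $S$.

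For any list $W$, let $\pi_W$ be the distribution on $\mathcal H_0$ proportional to $e^{\lambda W(h)}$. Under $\pi_W$, let $g_W(z)$ be the mean of $h(z)$, and let $C_W(z,z')$ be the covariance of $h(z)$ and $h(z')$.

Appending an example $z'$ multiplies the weights by a factor proportional to $1+h(z')\tanh\lambda$. Consequently,

$$g_{W+z'}(z)-g_W(z)=\frac{C_W(z,z')\tanh\lambda}{1+g_W(z')\tanh\lambda}=\big(\lambda+O(\lambda^2)\big)C_W(z,z').\tag{2}$$

We also have

$$C_W(z,z')=\tfrac12\mathbf E_{h,h'\sim\pi_W}\big[(h(z)-h'(z))(h(z')-h'(z'))\big].\tag{3}$$

The integrand is at most $(h(z)-h'(z))^2$ in absolute value. Appending an example changes each probability by a factor $1+O(\lambda)$. Hence

$$|C_W(z,z')|\le C_W(z,z),\qquad C_{W+z''}(z,z')=C_W(z,z')+O\big(\lambda C_W(z,z)\big).\tag{4}$$

We identify a function $A(z,z')$ with the $m\times m$ matrix whose entries are $A(z_i,z_j)/m$. We write $\|A\|$ for its Frobenius norm and $\|A\|_{\rm op}$ for its operator norm. The matrix $C_W$ is positive semidefinite.

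Let $\sigma=\ln(m|\mathcal H_0|)/\lambda=O(\ell/\lambda)$. All but $1/m$ of the mass of $\pi_W$ lies on classifiers whose score is within $\sigma$ of the maximum. By (3), $\operatorname{tr}C_W\le2R+4/m$. So if $S$ is good and $W$ is a fixed list followed by $n\le m$ draws from $S$, Lemma 4 gives

$$\mathbf E\operatorname{tr}C_W=O\Big(\frac L{\lambda\sqrt{n+1}}\Big).\tag{5}$$

Now define the softened vote and its influence kernel:

$$G_S=\mathbf E[g_W\mid S]\quad(m\text{ draws from }S),\qquad K=\mathbf E[C_W\mid S]\quad(m-1\text{ draws from }S).$$

Let

$$B=\{j:\ |G_S(z_j)|\le2\theta,\ K(z_j,z_j)\le\theta\},\qquad b=|B|/m.$$

For good $S$, Equation (5) gives $\operatorname{tr}K=O(L/(\lambda\sqrt m))$. When $h_W\in\mathcal H_0$, we also have $\mathbf E_S|h_W-g_W|\le2R+2/m$, where $R$ is now defined with $\sigma+2\alpha$ in place of $\sigma$. So Lemma 4 bounds $\mathbf E_S|f_\infty-G_S|$. Two applications of Markov's inequality then give, for good $S$,

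$$\mathbf P_S[|f_\infty|\le\theta]\le b+O\Big(\frac L{\lambda\theta\sqrt m}+\frac{\alpha\sqrt\ell\ln m}{\theta\sqrt m}\Big).\tag{6}$$

It remains to bound $b$. We do so by estimating, from below and from above, the submatrix $K_B$ of $K$ on $B\times B$.

### 3.3 Split votes have large influences

**Lemma 5** *For every good $S$, we have $b/\sqrt s=O\big(\lambda\sqrt m\,\|K_B\|+\lambda L+\theta\big)$.*

**Proof:** Fix $S$, and let $W=\langle w_1,\dots,w_m\rangle$ be a resample. Let $\Sigma(z,z')$ be the covariance of $g_W(z)$ and $g_W(z')$. Let $Q$ be the law of $h$ obtained by drawing $W$ and then $h\sim\pi_W$. Then

$$\Gamma(z,z'):=\mathbf E_Q[h(z)h(z')]=\Sigma(z,z')+G_S(z)G_S(z')+\mathbf E\,C_W(z,z').$$

By (4), the last two terms are $O(\theta)$ on $B\times B$. Applying the definition of $s$ to the uniform distribution on $B$, we get

$$\|\Gamma_B\|^2=\mathbf E_{h,h'\sim Q}\Big(\frac1m\sum_{j\in B}h(z_j)h'(z_j)\Big)^2\ge\frac{b^2}s.$$

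It therefore suffices to show that $\|\Sigma_B\|=O(\lambda\sqrt m\|K_B\|+\lambda L)$.

We reveal the draws one at a time. Let $W^{-k}$ be $W$ without $w_k$, let $n_k=m-k+1$, and define

$$A_k(z,z')=\mathbf E\big[g_{W^{-k}+z'}(z)-g_{W^{-k}}(z)\mid w_1,\dots,w_{k-1}\big],$$

$$K_k=\mathbf E[C_{W^{-k}}\mid w_1,\dots,w_{k-1}].$$

Then $K_k\succeq0$ and $\mathbf EK_k=K$. The $k$th martingale difference of $g_W$ is $A_k(\cdot,w_k)$ minus its mean over $w_k$. If $\Pi$ denotes the projection orthogonal to the constant vectors, it follows that

$$\Sigma=\sum_{k=1}^m\mathbf E\big[A_k\Pi A_k^{\mathsf T}\big].\tag{7}$$

For a unit vector $u$, the variable $m^{-1/2}\sum_ju_jg_W(z_j)$ lies in $[-1,1]$ and is symmetric in the draws. Given $w_1,\dots,w_{k-1}$, its centered projections onto the $n_k$ remaining draws are orthogonal, and each has variance $u^{\mathsf T}A_k\Pi A_k^{\mathsf T}u$. Hence

$$\|A_k\Pi\|_{\rm op}\le n_k^{-1/2}.$$

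Write $A_k=\lambda K_k+U_k$. By (2) and the inequality $\|C_W\|\le\operatorname{tr}C_W$, we have $\|U_k\|=O(\lambda^2\operatorname{tr}K_k)$. By (5), this is $O(\lambda L/\sqrt{n_k})=O(n_k^{-1/2})$ for every value of $w_1,\dots,w_{k-1}$. Thus $\lambda\|K_k\Pi\|_{\rm op}=O(n_k^{-1/2})$ as well. Now expand

$$A_k\Pi A_k^{\mathsf T}=\lambda^2K_k\Pi K_k+\big(U_k\Pi A_k^{\mathsf T}+\lambda K_k\Pi U_k^{\mathsf T}\big).$$

The term in parentheses has Frobenius norm $O(\lambda^2n_k^{-1/2}\operatorname{tr}K_k)$. For the first term, note that

$$\|K_k^{1/2}\Pi K_k^{1/2}\|_{\rm op}=\|\Pi K_k\Pi\|_{\rm op}\le\|K_k\Pi\|_{\rm op},$$

so that $\lambda^2K_k\Pi K_k\preceq O(\lambda n_k^{-1/2})K_k$.

Both bounds are linear in $K_k$. Taking expectations in (7) and using $\sum_kn_k^{-1/2}\le2\sqrt m$, we obtain

$$\Sigma\preceq O(\lambda\sqrt m)\,K+V,\qquad\|V\|=O(\lambda^2\sqrt m\operatorname{tr}K)=O(\lambda L).$$

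Restrict this inequality to $B\times B$ and take the trace inner product with $\Sigma_B\succeq0$. The Cauchy–Schwarz inequality then gives the required bound on $\|\Sigma_B\|$. ∎

### 3.4 Large influences prevent split votes

We now use the randomness of $S$.

**Lemma 6** *There is a random variable $Y\ge0$ with $\mathbf EY=O(\theta)$ such that*

$$m\lambda^2\|K_B\|^2\le Y+O\big(c^4b^2/s+\theta\big).$$

**Proof:** Let $S^i$ be $S$ with $z_i$ replaced by an independent $z'\sim\mathcal D$, and let $\Delta_i=G_{S^i}-G_S$. We first show that

$$\Delta_i(z)=\lambda\big(K(z,z')-K(z,z_i)\big)+O\big(\lambda^2K(z,z)\big).\tag{8}$$

For $t\in[0,1]$, let $P_t$ be the uniform distribution on $S$ with mass $t/m$ moved from $z_i$ to $z'$. Define $G^t$ and $K^t$ as before, using draws from $P_t$. Differentiating the product measure and using (2) and (4), we find

$$\frac d{dt}G^t(z)=\mathbf E_{W\sim P_t^{m-1}}\big[g_{W+z'}(z)-g_{W+z_i}(z)\big]=\lambda\big(K^t(z,z')-K^t(z,z_i)\big)+O\big(\lambda^2K^t(z,z)\big).$$

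In the same way, (4) gives $\frac d{dt}K^t(z,z'')=O(\lambda K^t(z,z))$ for every $z''$. By Gronwall's inequality, $K^t(z,z'')=K(z,z'')+O(\lambda K(z,z))$. Integrating over $t$ proves (8).

Next, fix $j$ and consider $F(S)=G_S(z_j)$. Let $\mathbf E_i$ denote averaging over $z_i$ alone. We claim that

$$\mathbf E\Big(\sum_i(F-\mathbf E_iF)\Big)^2=O(1).\tag{9}$$

Let $F=\sum_JF^J$ be the Hoeffding decomposition [7] into orthogonal components indexed by $J\subseteq\{1,\dots,m\}$. The left side of (9) equals $\sum_J|J|^2\,\mathbf E(F^J)^2$.

We can write $F=\mathbf E_IF_I$, where $I$ is the random list of resampled indices. Here $|F_I|\le1$, and $F_I$ depends only on the examples indexed by $I$ and $j$. Its component $F_I^J$ vanishes unless every index of $J\setminus\{j\}$ occurs in $I$. By the Cauchy–Schwarz inequality,

$$\mathbf E(F^J)^2\le\mathbf P\big[J\setminus\{j\}\subseteq I\big]\cdot\mathbf E_I\mathbf E(F_I^J)^2.$$

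Given positive counts for $r\le m-2$ specified indices, another index occurs with probability at most $1-(1-\frac1{m-r})^{m-r}\le3/4$. So the probability above is at most $(3/4)^{|J|-2}$. Since $k^2(3/4)^{k-2}$ is bounded and $\sum_J\mathbf E(F_I^J)^2\le1$, the claim (9) follows.

Let $\phi$ truncate its argument to $[-3\theta,3\theta]$. By the exchangeability of $z_i$ and $z'$, and by (9),

$$\frac12\sum_i\mathbf E\big[(F(S)-F(S^i))(\phi(F(S))-\phi(F(S^i)))\big]=\mathbf E\Big[\phi(F)\sum_i(F-\mathbf E_iF)\Big]=O(\theta).$$

Every product on the left is nonnegative. If $j\in B$ and $i\ne j$, then (4) and (8) give $|\Delta_i(z_j)|=O(\lambda\theta)$, which is at most $\theta$ when $c$ is small. The truncation is then inactive, and the product equals $\Delta_i(z_j)^2$. Therefore

$$Y:=\frac2m\sum_{j\in B}\sum_{i\ne j}\mathbf E_{z'}\big[\Delta_i(z_j)^2\big]\qquad\text{satisfies}\qquad\mathbf EY=O(\theta).$$

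Finally, $\mathbf E_{\mathcal D}h$ varies by at most $6\gamma$ on $\mathcal H_0$, so (3) gives $|\mathbf E_{z'}K(z,z')|\le3\gamma K(z,z)$. Averaging (8) over $z'$ and squaring, we get, for $j\in B$ and $i\ne j$,

$$\lambda^2K(z_j,z_i)^2\le2\mathbf E_{z'}[\Delta_i(z_j)^2]+O\big((\lambda^4+\lambda^2\gamma^2)\theta^2\big).$$

For $i=j$, the left side is at most $\theta$. Sum over $i,j\in B$ and divide by $m$. The lemma follows because $m\lambda^4\theta^2=c^4/s$ and $m\lambda^2\gamma^2=O(\lambda^2\ell)=O(1)$. ∎

**Proof:** (of Theorem 2) By Lemmas 5 and 6, every good $S$ satisfies

$$b^2/s=O\big(Y+c^4b^2/s+\theta+\lambda^2L^2\big).$$

Fix $c$ so small that the second term on the right can be absorbed into the left side. Taking expectations, and allowing $1/m$ for samples that are not good, we get

$$\mathbf Eb=O\big(\sqrt{s\theta}+\sqrt s\,\lambda L+1/m\big).$$

Both $\sqrt s\,\lambda L$ and $L/(\lambda\theta\sqrt m)$ are constant multiples of the second term in (1). So (6) gives the theorem. ∎

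## 4 How Bagging Can Over-fit

### 4.1 Fitting pure noise

In this subsection, the label is a fair coin independent of the instance, so every vote has test error at least $1/2$. Fix $a>0$, let $N=\lceil m^a\rceil$, and let $\mathcal H=\{h_1,\dots,h_N\}$. The base learner is any deterministic $0$-minimizer. Asymptotics are as $m\to\infty$, uniformly over the class and the learner.

**Theorem 7** *There is an absolute constant $c_1>0$ for which the following hold.*

*(a) If $a>7$ and the pairwise correlations of the $h_k$ are at most $1/N$ in absolute value, then*
$$\mathbf E\,\mathbf P_S[f_\infty\le c_1/\sqrt m]\le m^{1-a/7+o(1)}.$$

*(b) If $a>3$ and the $h_k(x)$ are independent fair signs, then*
$$\mathbf E\,\mathbf P_S[f_\infty\le c_1/\sqrt m]\le m^{1-a/3+o(1)}.$$

*(c) If $a<3$ and the $h_k(x)$ are independent fair signs, then $\mathbf E\,\mathbf P_S[f_\infty\le0]\to1/2$.*

In (a) and (b), the training error thus tends to zero. It is exactly zero with probability $1-o(1)$ when $a>14$ and $a>6$, respectively. By Hoeffding's inequality, these conclusions also hold for $f_T$ with $T\ge m\ln^2m$.

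The proof uses three classical facts.

- *Moderate deviations* [18, Lemma 8.1]. Consider a sum of independent centered terms bounded by $M$, with total variance $v$. If $t^2/v\to\infty$ and $tM/v\to0$, the sum exceeds $t$ with probability at least $\exp(-(1+o(1))t^2/2v)$.
- *Isoperimetry* [25]. Let $A\subseteq\{0,1\}^n$ have density $p$. The set $\partial A$ of points outside $A$ at Hamming distance one from $A$ has density $\Omega(p(1-p)/\sqrt n)$.
- *Littlewood–Offord* [9]. Suppose that at least $r$ coefficients of a weighted sum of independent fair signs are at least $\tau$. Then the sum lies in $[-\rho,\rho]$ with probability $O((1+\rho/\tau)/\sqrt r)$.

The second fact extends to any product distribution. To see this, draw two independent points, and let $p'$ be the density of $A$ in the cube of their coordinatewise mixtures. A random mixture and its complementary mixture are independent, so $p(1-p)\le\mathbf E\min(p',1-p')$. Now apply the fact within each cube.

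**Proof:** By symmetry, it suffices to study the margin of $z_1$. Let $n_1$ be the number of times that index 1 is drawn, and let $W^-$ be $W$ with those draws deleted. Define

$$\tilde f=\mathbf E[h_{W^-}\mid S],\qquad\tilde f_j=\mathbf E[h_{W^-}\mid S,\ n_1=j].$$

These functions do not depend on $z_1$.

*An example helps itself.* If $h_{W^-}$ is correct on $z_1$, then so is $h_W$. Hence

$$f_\infty(z_1)\ge\tilde f(z_1).\tag{10}$$

Now condition on $S$ and on $n_1=3$, and let $A$ be the set of lists $W^-$ for which $h_{W^-}$ is correct on $z_1$. If $W^-\in\partial A$, then some classifier that is correct on $z_1$ is within two mistakes of optimal on $W^-$. The three copies of $z_1$ then force $h_W$ to be correct on $z_1$, although $h_{W^-}$ is not. Since $\mathbf P[n_1=3]=\Omega(1)$, isoperimetry gives a constant $c_1>0$ such that

$$|\tilde f_3(z_1)|\le1/2\quad\Longrightarrow\quad f_\infty(z_1)\ge\tilde f(z_1)+2c_1/\sqrt m.\tag{11}$$

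*The other votes cancel.* Fix $j\le\ln m$. Let $W$ and $W'$ now be independent resamples of length $m-j$ from $z_2,\dots,z_m$. Then

$$\mathbf E\,\tilde f_j(z_1)^2=\mathbf E\,\mathbf E_{\mathcal D}[h_Wh_{W'}]\le\mathbf P[h_W=h_{W'}]+1/N.\tag{12}$$

Let $w,w'$ be the two count vectors, which are independent of $S$. Except with probability $m^{-\omega(1)}$, they are *regular*: their entries are at most $\ln m$, both $\|w\|_2^2$ and $\|w'\|_2^2$ are $(2+o(1))m$, and $\|w+w'\|_2^2=(6+o(1))m$. For independent Poisson counts, this follows from truncation and Hoeffding's inequality. Conditioning on the totals costs only a factor $O(m)$.

Fix regular $w,w'$ and a constant $\beta\in(0,a)$, and let $t=2\sqrt{(a-\beta)m\ln m}$. Each score $W(h_k)=\sum_iw_ih_k(z_i)$ is a weighted sum of independent fair signs. By moderate deviations,

$$p:=\mathbf P[W(h_k)\ge t]\ge m^{\beta-a-o(1)}.$$

By Hoeffding's inequality,

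$$\mathbf P[W(h_k)+W'(h_k)\ge2t]\le m^{-4(a-\beta)/3+o(1)}.$$

If $h_W=h_{W'}$, then either one of the two winning scores is below $t$, or some $h_k$ scores at least $t$ on both lists. The latter event has probability at most $m^{(4\beta-a)/3+o(1)}$.

In case (b), the scores are independent, so a winning score is below $t$ with probability at most $e^{-Np}=m^{-\omega(1)}$. As $\beta$ is arbitrary, (12) is at most $m^{-a/3+o(1)}$.

In case (a), for $k\neq k'$, the pair $(h_k(z),h_{k'}(z))$ has density at most $1+1/N$ with respect to two independent fair signs. So both scores reach $t$ with probability at most $(1+1/N)^mp^2$. By Chebyshev's inequality, no score reaches $t$ with probability at most $1/(Np)+O(m/N)$. Taking $\beta=a/7$ bounds (12) by $m^{-a/7+o(1)}$.

Since $\mathbf P[n_1>\ln m]=m^{-\omega(1)}$, Jensen's inequality gives the same bounds for $\mathbf E\tilde f(z_1)^2$. Parts (a) and (b) now follow from (11) and Chebyshev's inequality.

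*Below the threshold.* For part (c), note that $\tilde f(z_1)$ is symmetric about zero. Also,

$$\mathbf Ef_\infty(z_1)\le\mathbf E\max_k\mathbf E_Sh_k\le\sqrt{2\ln N/m}.$$

Let $\rho=\ln m/\sqrt m$. By (10) and Markov's inequality, $0\le f_\infty(z_1)-\tilde f(z_1)\le\rho$ with probability $1-o(1)$. So it suffices to prove that $\mathbf P[|\tilde f(z_1)|\le\rho]\to0$.

Write $\tilde f=\sum_kv_kh_k$. Since $\mathbf P[n_1=0]\ge1/4$, the weight $v_k$ is at least a quarter of the probability, given $S$, that $h_k$ wins on a resample $W$ of length $m$ from $z_2,\dots,z_m$. Fix a small $\eta>0$, and let $t=(2+\eta)\sqrt{m\ln N}$. Call $k$ *promising* if

$$\sum_{i\ge2}h_k(z_i)\ge\tfrac43\sqrt{m\ln N}.$$

The indices are promising independently, each with probability at least $N^{-8/9-o(1)}$.

For promising $k$, the score $W(h_k)$, given $S$, stochastically dominates a sum of $m$ independent signs with total mean $\frac43\sqrt{m\ln N}$. By moderate deviations,

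$$\mathbf P[W(h_k)\ge t,\ w\text{ regular}\mid S]\ge\tau,\qquad\text{where }\tau=N^{-(2/3+\eta)^2/2-o(1)}.$$

Given the values of $h_k$ on $S$ and a regular $w$, some other score reaches $t$ with probability at most $N^{1-(2+\eta)^2/4+o(1)}=o(1)$. By Markov's inequality, a promising $k$ therefore has $v_k\ge\tau/8$ with probability $1-o(1)$.

Thus, with probability $1-o(1)$, at least $N^{1/9-o(1)}$ of the weights are at least $\tau/8$. The signs $h_k(z_1)$ are independent of the weights, so the Littlewood–Offord inequality gives

$$\mathbf P[|\tilde f(z_1)|\le\rho]\le o(1)+\rho\,N^{2/9-1/18+O(\eta)+o(1)}.$$

Since $2/9-1/18=1/6$, this tends to zero when $a<3$ and $\eta$ is small. ∎

### 4.2 The sample size at which over-fitting stops

Let $m^*(\mathcal H)$ be the least $m_0\ge3$ such that $\mathbf E\,\mathrm{gap}(f_\infty)\le1/4$ for every $m\ge m_0$, every distribution, and every $0$-minimizer over any subclass of $\mathcal H$. The corresponding quantity for a single classifier is $\Theta(d)$.

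**Corollary 8** *For every class $\mathcal H$,*

$$\Omega(q^{1/8})\le m^*(\mathcal H)\le O\big(s^3d^6\ln^{10}(2s)\big).$$

*Hence $m^*(\mathcal H)$ is polynomially related to the statistical query dimension. Its supremum over classes of VC-dimension at most $d$ is $2^{\Theta(d)}$.*

**Proof:** The upper bound follows from Theorem 3, since $d\le s$ and neither quantity increases on passing to a subclass. The lower bound is Theorem 7(a) with $a=8$, applied to $m^8\le q$ nearly uncorrelated classifiers. The remaining claims follow from Proposition 1 and from the class of $2^d$ independent bits, which has VC-dimension at most $d$ and $q=2^d$. ∎

### 4.3 Why the base learner must be accurate

For a fixed class, Theorem 3 gives a vanishing gap whenever $\alpha=o(\sqrt m/\ln^{3/2}m)$. This tolerance is optimal up to logarithmic factors, as the delta-function construction of [20] shows.

Let $x$ be uniform on $[0,1]$, with an independent fair label. The learner picks a random example $(x,y)$ from $W$. With equal probability, it returns either the constant $y$ or the function that equals $y$ at $x$ and $-y$ elsewhere. Every training margin of $f_\infty$ is then exactly $1/m$.

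Except with probability $m^{-3}$ over $S$ and $W$, all delta functions and constants make $m/2+O(\sqrt{m\ln m})$ mistakes on $W$. Let the learner return an exact minimizer when this fails. It is then an $O(\sqrt{m\ln m})$-minimizer. With probability at least $1-1/m$, the modification changes each margin by at most $2/m^2$, so bagging has zero training error on pure noise.

## 5 Relation to Margin and Stability Theory

Schapire et al. [20] bounded the test error of any vote in terms of its margins, and proved that boosting makes margins large. For bagging, their evidence on margins was experimental. Later work sharpened the bounds [14, 15, 17], but these still take the margins as input. Theorem 2 supplies that input for bagging.

Larsen [16] proved that bagging a consistent learner attains the optimal PAC rate, and Montasser [19] analyzed bagging for robust learning. Those rates concern the realizable case, in which the base classifiers already agree on most examples. Our bounds allow arbitrary noise, under which the vote may be contested everywhere. Bühlmann and Yu [4] studied the smoothing effect of bagging for particular estimators, including stumps, in the large-sample limit. Wyner et al. [26] discuss ensembles that fit noise because their members do. In Theorem 7, no member does.

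Stability theory [1, 8, 23] shows that the *fraction* of votes for a label changes little when one example is changed. This does not control the winning label near a tie, and for that reason Soloff, Barber and Willett [24] replace it by a set of labels. Our results show when near-ties are rare for the ordinary majority vote.

Several ingredients of our proofs come from elsewhere. Replacing a maximizer by a Gibbs distribution is standard in the study of disordered systems, and our estimate of (12) is an instance of what is called chaos there [6]. The damping of high-order terms by resampling, used in (9), appears in Friedman and Hall [12]. To our knowledge, the comparison of covariance with influence in Lemma 5 is new, as is the connection between bagging and the statistical query dimension.

## 6 Open Problems

Corollary 8 determines the threshold only up to a polynomial, and its lower bound may require a subclass. Is the gap for exact minimizers at most $\sqrt{s/m}$, up to factors polynomial in $d$ and $\ln m$? Even for a fixed infinite class, we do not know whether the rate $m^{-1/8}$ can always be improved to $m^{-1/2}$.

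Our upper bound also uses the fact that the base learner minimizes training error, and Section 4.3 shows that some assumption of this kind is needed. It would be interesting to know whether greedy tree-growing algorithms of bounded depth satisfy a similar bound.

## A Properties of the Correlation Dimension

In this appendix, we prove Proposition 1.

**VC-dimension.** Let $P$ be uniform on a shattered set of size $d$, and let $Q$ be uniform on classifiers realizing its $2^d$ labelings. The mean squared correlation is $1/d$, so $s\ge d$.

Conversely, by Haussler's packing bound [13], under any $P$ the class can be partitioned into at most $M=e(d+1)(16e)^d$ cells within which $P[h\ne h']\le1/4$. Two draws from $Q$ share a cell with probability at least $1/M$, and their correlation is then at least $1/2$. So $s\le4M$.

**Statistical query dimension.** The uniform distribution on $q$ nearly uncorrelated classifiers has mean squared correlation at most $1/q+1/q^2$, so $s\ge q/2$.

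Conversely, given $P$ and $Q$, join two classifiers if their correlation exceeds $1/(q+1)$ in absolute value. This graph has independence number at most $q$. By the Motzkin–Straus form of Turán's theorem, two draws from $Q$ are equal or adjacent with probability at least $1/q$. So $s\le q(q+1)^2$.

**Examples.** The mean squared correlation equals $\sum_i\sigma_i^4$, where the $\sigma_i$ are the singular values of the matrix with entries $\sqrt{Q(h)P(x)}\,h(x)$. Also, $\sum_i\sigma_i^2=1$.

Forster's theorem [10] states that an $M\times M'$ sign matrix realized by homogeneous halfspaces in $\mathbb R^r$ has operator norm at least $\sqrt{MM'}/r$. Repeating rows and columns to approximate $Q$ and $P$ gives $\sigma_1\ge1/(n+1)$ for halfspaces in $\mathbb R^n$. So $s\le(n+1)^4$.

Trees of depth at most $k$ are polynomials of degree at most $k$. Their matrix thus has rank at most $r=\sum_{i\le k}\binom ni$, which gives $\sum_i\sigma_i^4\ge1/r$. Equality is attained by the parities of at most $k$ bits under the uniform distribution. ∎
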